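# Discounted Dynamic Programming with Convex Lipschitz Constraints on a Polytope: Critical Discount Factors and an Exact Penalty Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study infinite-horizon deterministic dynamic programming problems in which the state space is a polytope and the constraint correspondence is nonempty-valued and Lipschitz with a closed convex graph. We show that the discounted distance from an arbitrary sequence to the set of feasible paths is bounded by a constant multiple of its discounted constraint violation if and only if the discount factor $\beta\in(0,1)$ avoids a finite set. This set is given by the reciprocals of von Neumann expansion factors attached to the faces of the state space. No Slater, controllability, or productivity condition is needed. As an application, we consider a Lipschitz return function and an initial state in the relative interior of the state space. Outside the finite set, a distance penalty with a finite, time-invariant weight is exact; if the return function is also concave, optimal paths have bounded current-value shadow prices. For every $\beta\in(0,1)$, the quadratic penalty with weight $i$ has error $O(1/i)$.

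**Keywords:** Dynamic programming, error bound, exact penalty, shadow prices, expansion factor.

**AMS Subject Classifications:** 90C39; 90C31; 91B62

## 1 Introduction

Most dynamic programming problems in economics and engineering restrict the next state through a constraint that depends on the current state [1]. A penalty method removes the constraint and charges for its violation instead [2]. If the charge is the same function of the violation in every period, the penalized problem is again a stationary dynamic program, and it can be solved by value iteration.

Kamihigashi and Yao [3] justified this procedure as an application of their monotone convergence principle. For bounded upper semicontinuous returns and a closed constraint correspondence with nonempty bounded values, they showed that the value function under a quadratic penalty converges pointwise to the true value function as the weight tends to infinity [3, Proposition 5.1]. Their result does not say how large the weight must be, or whether a finite weight suffices for a suitable penalty.

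In finite dimensions such questions are settled by error bounds. Hoffman [4] showed that the distance to the solution set of a consistent system of linear inequalities is at most a constant times the residual. Robinson [5] obtained a convex counterpart under a Slater condition. Exact penalties and Lagrange multipliers follow from such bounds by standard arguments [6, 7].

With an infinite horizon there is an obstacle even for linear constraints. A violation at date $t$ is charged with weight $\beta^t$. If it is repaired by changing later states, the change may grow faster than it is discounted. If it is repaired by changing earlier states, the change receives a much larger weight than the violation. Moreover, the value function need not be Lipschitz, so one cannot simply penalize the Bellman equation one period at a time.

In this paper we determine exactly when the discounted error bound holds. We assume that the state space is a polytope and that the constraint correspondence is nonempty-valued and Lipschitz with a closed convex graph. The Lipschitz condition is automatic for linear constraints. To each face of the state space we attach an expansion factor in the sense of von Neumann and Gale [8, 9]. We call a discount factor *critical* if it is the reciprocal of one of these finitely many numbers. Our main result is that the error bound holds if and only if the discount factor is not critical. Examples show that if any one of the assumptions is dropped, the bound can fail on a whole interval of discount factors.

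We then apply the error bound to Lipschitz return functions and initial states in the relative interior of the state space. If the discount factor is not critical, the distance penalty is exact for a finite weight. Thus value iteration on a single unconstrained problem converges geometrically to the true value. If the return function is also concave, optimal paths are supported by bounded current-value prices. For every discount factor in $(0,1)$, critical or not, the quadratic penalty method of [3] has error $O(1/i)$, where $i$ is the weight. We also give rates for boundary states, where convergence can be slower.

To our knowledge, no such characterization has been available even for linear constraints. Exact penalties for finite-horizon control problems are studied in [10, 11]. In the analysis of dual dynamic programming in [12], exactness is an assumption, which is verified for several classes of finite-horizon problems. Sensitivity bounds independent of the horizon are obtained in [13] for smooth problems under uniform controllability and observability. Weitzman [14] constructed support prices for concave infinite-horizon problems. Bounds on their current values are usually derived from productivity and interiority assumptions; see [15, 16] for this literature. The role of the critical discount factors resembles that of the spectrum in weighted shadowing for smooth dynamical systems [17].

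Our proof uses Weitzman's inductive construction of prices and a version of the von Neumann–Gale price theorem. The new step shows that a possibly unbounded price sequence can be replaced by a bounded one with the same initial price. It is an induction over faces, reminiscent of facial reduction [18].

Section 2 describes the framework and defines the critical discount factors. Section 3 states the error bound, and Section 4 examines its assumptions. Section 5 treats penalty methods and shadow prices. The proofs are collected in Section 6.

## 2 Dynamic Programming

We largely adopt the notation of [3]. Let $X\subset\mathbb R^N$, and let $\Gamma$ be a correspondence from $X$ to $X$ with graph

$$D=\{(x,y)\in X\times X: y\in\Gamma(x)\}. \tag{1}$$

A sequence $\mathbf x=\{x_t\}_{t=0}^\infty$ is a *feasible path* if $(x_t,x_{t+1})\in D$ for all $t$. We write $\Pi$ for the set of feasible paths and $\Pi(x_0)$ for the set of those starting at $x_0$. Given $\beta\in(0,1)$ and a bounded return function $u:D\to\mathbb R$, the *value function* is

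$$v^*(x_0)=\sup_{\mathbf x\in\Pi(x_0)}\sum_{t=0}^\infty\beta^tu(x_t,x_{t+1}),\qquad x_0\in X. \tag{2}$$

We denote the Euclidean norm by $|\cdot|$, the distance to a set $S$ by $d(\cdot,S)$, and the relative interior and affine hull of $S$ by $\operatorname{ri}S$ and $\operatorname{aff}S$. The following assumption is in force everywhere except in Section 4.

**Assumption 2.1.** (i) $X$ is a nonempty polytope. (ii) $D$ is closed and convex. (iii) $\Gamma(x)\neq\emptyset$ for all $x\in X$. (iv) There exists $\Lambda\geq1$ such that, whenever $y\in\Gamma(x)$ and $\Gamma(x')\ne\emptyset$,

$$d(y,\Gamma(x'))\leq\Lambda|x-x'|. \tag{3}$$

If $D$ is a polytope, then (iv) holds automatically [19].

By a *face* we mean a nonempty face of $X$, possibly $X$ itself. For a face $F$, let $\varphi(F)$ be the smallest face containing $\Gamma(F)=\bigcup_{x\in F}\Gamma(x)$. The map $\varphi$ preserves inclusion. Since there are finitely many faces, we can fix $m\geq1$ with $\varphi^{2m}=\varphi^m$. Let $\psi=\varphi^m$. A face $\Phi$ is *recurrent* if $\psi(\Phi)=\Phi$. Thus $\psi(F)$ is recurrent for every face $F$.

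Fix finitely many affine functions $\ell_j$, $j\in J$, such that

$$X=\{x\in\operatorname{aff}X:\ \forall j\in J,\ \ell_j(x)\geq0\}. \tag{4}$$

For a face $F$, let $J(F)=\{j:\ell_j=0\text{ on }F\}$ and $L_F(x)=(\ell_j(x))_{j\in J(F)}$. Then $F=\{x\in X:L_F(x)=0\}$.

A *block* is a feasible path of length $m$. The set of blocks is the compact convex set

$$A=\{a=(a(0),\ldots,a(m)):\ (a(k),a(k+1))\in D\text{ for }0\le k<m\}. \tag{5}$$

We write $a^-=a(0)$ and $a^+=a(m)$. Note that $a^-\in F$ implies $a^+\in\psi(F)$.

For a recurrent face $\Phi\neq X$, define

$$\rho(\Phi)=\sup\{\lambda\geq0:\ \exists a\in A,\ a^-\notin\Phi,\ L_\Phi(a^+)\geq\lambda L_\Phi(a^-)\}, \tag{6}$$

where vectors are compared coordinatewise. This number is finite by Lemma 6.1(ii). If $X$ is recurrent, set $\rho(X)=0$. The *expansion factor* of an arbitrary face $F$ is

$$\alpha(F)=\rho(\psi(F))^{1/m}. \tag{7}$$

For $x\in X$, let $\alpha(x)=\alpha(F)$, where $F$ is the face with $x\in\operatorname{ri}F$. Every block ends in $\psi(X)$, so $\rho(\psi(X))=0$. Hence $\alpha(x)=0$ for all $x\in\operatorname{ri}X$.

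**Definition 2.1.** A discount factor $\beta\in(0,1)$ is *critical* if $\beta\alpha(F)=1$ for some face $F$.

There are finitely many critical discount factors, and they do not depend on $u$. To interpret them, suppose that the state is a vector of stocks and that $\Phi$ is a recurrent face on which certain goods are absent. Then $\alpha(\Phi)$ is the supremum of the factors per period at which a bundle of these goods can reproduce itself when the other goods are free.

**Example 2.1.** Let $X=[0,1]$ and $\Gamma(x)=[0,f(x)]$, where $f:X\to X$ is concave and nondecreasing with $f(0)=0$ and $1<f'(0)<\infty$. The recurrent faces are $\{0\}$ and $X$, and $\alpha(0)=f'(0)$. The only critical discount factor is $1/f'(0)$, the familiar extinction threshold of one-sector growth theory.

## 3 An Error Bound

For $x,y\in\mathbb R^N$, let $\nu(x,y)=d((x,y),D)$. For sequences $\mathbf x$ and $\mathbf y$ in $\mathbb R^N$, define the discounted distance and the discounted violation by

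$$d_\beta(\mathbf x,\mathbf y)=\sum_{t=0}^\infty\beta^t|x_t-y_t|,\qquad E_\beta(\mathbf y)=\sum_{t=0}^\infty\beta^t\nu(y_t,y_{t+1}). \tag{8}$$

Our main result is the following.

**Theorem 3.1.** *Under Assumption 2.1, the following are equivalent for $\beta\in(0,1)$.*

*(a) $\beta$ is not critical.*

*(b) There exists $C>0$ such that for every sequence $\mathbf y$ in $\mathbb R^N$, some $\mathbf x\in\Pi$ satisfies*

$$d_\beta(\mathbf x,\mathbf y)\leq CE_\beta(\mathbf y). \tag{9}$$

*Proof.* See Subsections 6.3 and 6.4. □

The next result is the version with a prescribed initial state.

**Theorem 3.2.** *Under Assumption 2.1, suppose that $\beta\in(0,1)$ is not critical. Then the following are equivalent for $x_0\in X$.*

*(a) $\beta\alpha(x_0)<1$.*

*(b) There exists $C>0$ such that for every sequence $\mathbf y$ in $\mathbb R^N$, some $\mathbf x\in\Pi(x_0)$ satisfies*

$$d_\beta(\mathbf x,\mathbf y)\leq C\,[\,|y_0-x_0|+E_\beta(\mathbf y)\,]. \tag{10}$$

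*In particular, (b) holds for every $x_0\in\operatorname{ri}X$. The constant can be chosen uniformly on each compact subset of $\operatorname{ri}X$.*

*Proof.* See Subsections 6.3 and 6.4. □

If $\beta\Lambda<1$, these bounds are elementary, since one can correct each violation when it occurs and propagate the correction using (3). The theorems impose no relation between $\beta$ and $\Lambda$.

The bounds also hold uniformly over finite horizons. Given $y_0,\ldots,y_T$ with $T\ge1$, let $(x',x'')$ be the point of $D$ nearest to $(y_{T-1},y_T)$. Replace $y_T$ by $x''$, and continue along a feasible path. We call the resulting sequence a *completion*. It moves $y_T$ by at most $\nu(y_{T-1},y_T)$ and increases no violation. Hence (9) and (10) imply their $T$-period versions with constant $C+1$ for every $T$.

## 4 Comments on Assumption 2.1

Each example in this section violates just one part of Assumption 2.1. In each, the bound (9) fails on an interval of discount factors.

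**Example 4.1** (empty values). The monotone convergence principle of [3] allows $\Gamma(x)$ to be empty, but Theorem 3.1 does not. Let $X=[0,1]^2$. Let $\Gamma(k,h)=\{(k,h/2)\}$ if $k\leq h$, and $\Gamma(k,h)=\emptyset$ otherwise. Every feasible path has $k_0=0$. For $\epsilon=2^{-T}$, the sequence $y_t=(\epsilon,2^{-t})$ is therefore at distance at least $\epsilon$ from $\Pi$. However, $E_\beta(\mathbf y)\leq\sqrt2\,\epsilon\beta^T/(1-\beta)$. Thus (9) fails for every $\beta$.

**Example 4.2** (no Lipschitz condition). Let $X=[0,1]^2$ and $\Gamma(k,c)=\{(k',c')\in X:k'+(c')^2\leq k\}$. Let $y_T=(0,\beta^T)$, and let $y_t=(0,0)$ for $t\ne T$. Then $E_\beta(\mathbf y)\leq\beta^{3T-1}$. A feasible path has either $c_T\leq\beta^T/2$ or $k_0\geq\beta^{2T}/4$. Its distance from $\mathbf y$ is at least $\beta^{2T}/4$ in both cases. Again (9) fails for every $\beta$.

**Example 4.3** (nonpolyhedral $X$, or nonconvex $D$). Let

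$$X=\{(k,r,s):0\leq k\leq1,\ 2\leq r\leq3,\ r^2\leq s\leq9\},$$

$$\Gamma(k,r,s)=\{(k',r,s)\in X:\ \forall M\in[2,3],\ k'\leq Mk+s-2Mr+M^2\}.$$

Fix $\beta\in[1/3,1/2]$. When $(r,s)=(\beta^{-1},\beta^{-2})$, the upper bound on $k'$ is $k/\beta+O(k^2)$. Let $\mathbf y$ keep $(r,s)$ at this value, have $k_t=0$ for $t<2n$ and $k_{2n}=\epsilon$, and grow maximally afterward. Put $\sigma=\beta^{2n}\epsilon$. Then $E_\beta(\mathbf y)\le\sigma/\beta$. For small $\epsilon$ we also have $\beta^tk_t\geq\sigma/2$ for $2n\leq t<3n$.

Suppose that some feasible path is within distance $C\sigma$ of $\mathbf y$, with $C$ independent of $n$. Its $(r,s)$ is within $C\sigma$ of $(\beta^{-1},\beta^{-2})$, so its first coordinate satisfies $k_{t+1}\leq k_t/\beta+7C\sigma$. It also satisfies $\beta^tk_t\leq C\sigma/n$ for some $t\in[n,2n)$. For large $n$, it follows that $\beta^tk_t\leq\sigma/4$ for all $t\geq2n$. Its distance from $\mathbf y$ is then at least $n\sigma/4$, a contradiction.

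The same argument applies to the rectangle $X=[0,1]\times[2,3]$ with $\Gamma(k,r)=\{(k',r)\in X:k'\leq rk\}$, whose graph is not convex.

## 5 Penalty Methods

To define an unconstrained problem, we need a return function on all of $\mathbb R^{2N}$.

**Assumption 5.1.** The function $\tilde u:\mathbb R^{2N}\to\mathbb R$ is bounded and equals $u$ on $D$. There exists $K>0$ such that

$$\forall z\in\mathbb R^{2N},\ \forall z'\in D,\qquad\tilde u(z)\leq u(z')+K|z-z'|. \tag{11}$$

This requires $u$ to be Lipschitz but not concave. Any bounded Lipschitz extension of $u$ satisfies the assumption. If $u$ is Lipschitz and nonnegative, so does the extension by zero used in [3].

For $i>0$, define the value functions under the distance penalty and the quadratic penalty:

$$w_i^*(x_0)=\sup_{\mathbf y:\,y_0=x_0}\sum_{t=0}^\infty\beta^t[\tilde u(y_t,y_{t+1})-i\nu(y_t,y_{t+1})], \tag{12}$$

$$v_i^*(x_0)=\sup_{\mathbf y:\,y_0=x_0}\sum_{t=0}^\infty\beta^t[\tilde u(y_t,y_{t+1})-i\nu(y_t,y_{t+1})^2]. \tag{13}$$

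The suprema are over sequences in $\mathbb R^N$, so both functions dominate $v^*$ on $X$. The Bellman operator for (12) is

$$(B_iv)(x)=\sup_{y\in\mathbb R^N}\{\tilde u(x,y)-i\nu(x,y)+\beta v(y)\},\qquad x\in\mathbb R^N. \tag{14}$$

In the results below, recall that $\beta\alpha(x_0)<1$ holds for every $x_0\in\operatorname{ri}X$.

**Theorem 5.1.** *Under Assumptions 2.1 and 5.1, suppose that $\beta$ is not critical and that $\beta\alpha(x_0)<1$. Then there exists $i_0$ such that the following hold for all $i>i_0$.*

*(i) $w_i^*(x_0)=v^*(x_0)$, and problems (2) and (12) have the same optimal paths from $x_0$.*

*(ii) For every bounded $v:\mathbb R^N\to\mathbb R$, we have $|(B_i^nv)(x_0)-v^*(x_0)|=O(\beta^n)$.*

*The threshold $i_0$ can be chosen uniformly on each compact subset of $\operatorname{ri}X$.*

*Proof.* See Subsection 6.5. □

For the quadratic penalty, no discount factor has to be excluded.

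**Theorem 5.2.** *Under Assumptions 2.1 and 5.1, let $\beta\in(0,1)$ and $x_0\in X$.*

*(i) If $\beta\alpha(x_0)<1$, then $v_i^*(x_0)-v^*(x_0)=O(1/i)$ as $i\uparrow\infty$. This holds uniformly on each compact subset of $\operatorname{ri}X$.*

*(ii) If $\beta\alpha(x_0)\geq1$, let $\kappa=\log(1/\beta)/\log\alpha(x_0)$. Then $v_i^*(x_0)-v^*(x_0)=O(i^{-\theta})$ for every $\theta<\kappa/(2-\kappa)$.*

*Proof.* See Subsection 6.5. □

The order $1/i$ cannot be improved in general. For example, let $\Gamma(x)=X=[0,1]$, and let $\tilde u(x,y)=y$ near $D$. Choosing $y_1=1+\epsilon$ and $y_t=1$ for $t\ge2$ gains $\epsilon-(1+\beta)i\epsilon^2$.

The error bound also yields shadow prices.

**Theorem 5.3.** *Under Assumption 2.1, suppose that $\beta$ is not critical and that $\beta\alpha(x_0)<1$. Let $u$ be concave and Lipschitz on $D$, and let $\mathbf x^*\in\Pi(x_0)$ be optimal. Then there is a bounded sequence $\{q_t\}$ in $\mathbb R^N$ such that for all $t$,*

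$$(x_t^*,x_{t+1}^*)\in\operatorname*{argmax}_{(x,y)\in D}\{u(x,y)+\beta q_{t+1}\cdot y-q_t\cdot x\}. \tag{15}$$

*If $u$ is instead continuously differentiable near $D$, not necessarily concave, the same holds with $u(x,y)$ in (15) replaced by $\nabla u(x_t^*,x_{t+1}^*)\cdot(x,y)$.*

*Proof.* See Subsection 6.6. □

The next two examples show that neither the condition on $x_0$ nor the condition on $\beta$ can be removed from Theorem 5.1.

**Example 5.1** (a boundary state). In Example 2.1, let $f(x)=\min\{Mx,1\}$ with $\beta M>1$, and let $\tilde u(x,y)=\min\{\max\{x,0\},1\}$. With $\kappa=\log(1/\beta)/\log M<1$, we have

$$v^*(x)=\sum_{t=0}^\infty\beta^t\min\{M^tx,1\}\geq\beta x^\kappa,\qquad v^*(0)=0.$$

Thus $v^*$ is not Lipschitz. A jump from $0$ to $\epsilon$ shows that $w_i^*(0)\geq\beta^2\epsilon^\kappa-i\epsilon$ and $v_i^*(0)\geq\beta^2\epsilon^\kappa-i\epsilon^2$. Hence the distance penalty is never exact at $0$, although it is exact at each interior state for large $i$. Also, $v_i^*(0)$ is at least of order $i^{-\kappa/(2-\kappa)}$, so the threshold exponent in Theorem 5.2(ii) cannot be increased.

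**Example 5.2** (a critical discount factor). Let $X=\{(k,h):0\leq k\leq h\leq1\}$ and

$$\Gamma(k,h)=\{(k',h/2):0\leq k'\leq\min\{2k,h/2\}\}.$$

The face $\{k=0\}$ has expansion factor $2$. Take $\beta=1/2$ and the interior state $x_0=(1/4,1/2)$, so that $h_t=2^{-t-1}$.

Let $s_0=0$. Let $s_1,s_2,\ldots$ consist, for $n=1,2,\ldots$ in turn, of $n$ terms equal to $-1$ followed by $n$ terms equal to $1$. Define $s:(0,1]\to[-1,1]$ by $s(1)=0$, $s(h_t)=s_t$, and linear interpolation. The function $ks(h)$, set to zero at the origin, is Lipschitz on $X$ because $k|s'(h)|\leq4$. Let $\tilde u$ be a bounded Lipschitz extension of it that depends only on the current state.

Along a feasible path, $\beta^tk_t$ is nonincreasing. The partial sums of $\{s_t\}$ are nonpositive. Summation by parts therefore gives $v^*(x_0)=0$, attained by $k_t=0$ for $t\ge1$.

Now let $T$ be the first date of the run of $n$ ones. Put $k_t=2^{t-T}\epsilon$ during this run, and $k_t=0$ at all other dates $t\ge1$. For small $\epsilon$, the only violation occurs at date $T-1$. The payoff in (12) is at least $\beta^{T-1}\epsilon(n/2-i)$. Since $n$ is arbitrary, $w_i^*(x_0)>v^*(x_0)$ for every $i$.

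## 6 Proofs

Throughout this section $\delta=\beta^m$. Thus $\beta\alpha(F)<1$ if and only if $\delta\rho(\psi(F))<1$. Blocks carry the norm $|a|=\max_k|a(k)|$. A *chain* is a sequence of blocks $\{a_t\}_{t\ge0}$ with $a_t^+=a_{t+1}^-$ for all $t$; chains correspond to feasible paths.

For a face $F$ and a function $p$ on $F$, let $\ell_F=\sum_{j\in J(F)}\ell_j$ and $\|p\|_F=\sup_F|p|$. The letter $C$ denotes a positive constant that may change from line to line. It may depend on the data of the problem, but not on the date or the sequences under consideration.

### 6.1 Preliminary Results

**Lemma 6.1.** *Let $F$ be a face.*

*(i) Let $p$ be affine and nonnegative on $X$ with zero set $F$; for example, $p=\ell_F$. Then on $X$, each of $p$ and $d(\cdot,F)$ is at most a constant multiple of the other.*

*(ii) For $a\in A$ and $x\in X$, there exists $\tilde a\in A$ with $\tilde a^-=x$ and $|a-\tilde a|\leq C|a^--x|$. Furthermore, $\ell_{\psi(F)}(a^+)\leq C\ell_F(a^-)$.*

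*(iii) For $z\in\operatorname{ri}F$, there exists $a\in A$ with $a^-=z$ and $a^+\in\operatorname{ri}\psi(F)$.*

*(iv) Any affine function $p$ on $F$ has an affine extension to $\mathbb R^N$ with $|\nabla p|+\|p\|_X\leq C\|p\|_F$. For each compact $S\subset\operatorname{ri}F$, there exists $C_S$ such that $\|p\|_F\leq C_Sp(z)$ whenever $z\in S$ and $p\geq0$ on $F$.*

*(v) Let $H\supset F$ be a face. Let $p$ be affine, nonnegative on $H$, and zero on $F$. If $x,y\in H$ and $L_F(y)\geq\lambda L_F(x)$, then $p(y)\geq\lambda p(x)$.*

*Proof.* (i) Since $p$ is Lipschitz, $p\le Cd(\cdot,F)$. For large $C$, the inequality $d(\cdot,F)\leq Cp$ holds at the vertices of $X$. It then holds on $X$ by convexity.

(ii) The first claim follows by applying (3) $m$ times. For the second, take $x$ to be the point of $F$ nearest to $a^-$. Then $\tilde a^+\in\psi(F)$, and (i) applies.

(iii) The convex set $\Gamma(F)$ meets the relative interior of the smallest face containing it [20, Section 18]. Hence there exists $(x,y)\in D$ with $x\in F$ and $y\in\operatorname{ri}\varphi(F)$. Write $z=\theta x+(1-\theta)x'$ with $\theta\in(0,1]$ and $x'\in F$, and take $y'\in\Gamma(x')$. Then $\theta y+(1-\theta)y'\in\Gamma(z)\cap\operatorname{ri}\varphi(F)$. Repeat this step $m$ times.

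(iv) For the first claim, compose $p$ with the orthogonal projection onto $\operatorname{aff}F$, and use the equivalence of norms in finite dimensions. For the second, there exists $\theta\in(0,1)$ such that for all $z\in S$ and $x\in F$, we can write $z=\theta x+(1-\theta)x'$ with $x'\in F$. Thus $p(z)\geq\theta p(x)$.

(v) Take $z\in\operatorname{ri}F$, and let $w=z+s[(y-z)-\lambda(x-z)]$ with $s>0$. Then $L_F(w)\geq0$. For $j\notin J(F)$ we have $\ell_j(z)>0$, so $\ell_j(w)>0$ for small $s$. Hence $w\in X\cap\operatorname{aff}H=H$, and $0\leq p(w)=s[p(y)-\lambda p(x)]$. □

For a recurrent face $\Phi\neq X$, define the closed convex cone

$$\mathcal K_\Phi=\operatorname{cl}\{s(L_\Phi(a^-),L_\Phi(a^+)):s\geq0,\ a\in A\}. \tag{16}$$

Its elements have nonnegative coordinates. By Lemma 6.1(ii),

$$\forall(\xi,\xi')\in\mathcal K_\Phi,\qquad|\xi'|\leq C|\xi|. \tag{17}$$

Part (ii) of the next lemma is a version of the von Neumann–Gale price theorem [8, 9].

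**Lemma 6.2.** *Let $\Phi$ be a recurrent face.*

*(i) If $\Phi\ne X$, $(\xi,\xi')\in\mathcal K_\Phi$, $\xi\neq0$, and $\xi'\geq\lambda\xi$, then $\lambda\leq\rho(\Phi)$.*

*(ii) If $\delta\rho(\Phi)<1$, there is an affine function $\pi$ with $0\leq\pi\leq C\ell_\Phi$ on $X$ such that*

$$\forall a\in A,\qquad\pi(a^-)\geq d(a^-,\Phi)+\delta\pi(a^+). \tag{18}$$

*Proof.* (i) We may assume that $\lambda>0$. Let $s_n(L_\Phi(a_n^-),L_\Phi(a_n^+))\to(\xi,\xi')$. Let $p$ be the sum of the $\ell_j$ with $j\in J(\Phi)$ and $\xi_j=0$. Its zero set in $X$ is a face $G\supset\Phi$. Since $s_np(a_n^-)\to0$, Lemma 6.1(i) gives $s_nd(a_n^-,G)\to0$. By Lemma 6.1(ii), we can therefore arrange that $a_n^-\in G$ without changing the limit.

Let $0\leq\lambda'<\lambda$. If $\xi_j=0$, then $\ell_j(a_n^+)\geq0=\lambda'\ell_j(a_n^-)$. If $\xi_j>0$, then $\ell_j(a_n^+)\geq\lambda'\ell_j(a_n^-)$ for large $n$. Also $a_n^-\notin\Phi$ for large $n$. Hence $\lambda'\leq\rho(\Phi)$, and we let $\lambda'\uparrow\lambda$.

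(ii) If $\Phi=X$, take $\pi=0$. Otherwise consider

$$Z=\Big\{\delta\xi'-\xi:(\xi,\xi')\in\mathcal K_\Phi,\ \sum\nolimits_j\xi_j=1\Big\}.$$

This set is nonempty and convex, and it is compact by (17). By (i), it does not meet the nonnegative orthant. Strict separation gives $w\geq0$ with $w\cdot z\leq-1$ on $Z$. Thus

$$w\cdot L_\Phi(a^-)\geq\ell_\Phi(a^-)+\delta w\cdot L_\Phi(a^+)$$

whenever $a^-\notin\Phi$. If $a^-\in\Phi$, all three terms vanish. By Lemma 6.1(i), a large multiple of $w\cdot L_\Phi$ has the required properties. □

### 6.2 Bounded Price Systems

A *reward sequence* is a sequence $g=\{g_t\}_{t\geq0}$ of $1$-Lipschitz functions from $A$ to $[0,1]$. Given a face $F$, let $F_0=F$ and $F_t=\psi(F)$ for $t\geq1$. A *price system along $F$* for $g$ is a sequence of affine functions $P_t:F_t\to\mathbb R_+$ such that

$$P_t(a^-)\geq g_t(a)+\delta P_{t+1}(a^+) \tag{19}$$

for all $t$ and all $a\in A$ with $a^-\in F_t$. A *global price system* is a sequence of affine functions from $X$ to $\mathbb R_+$ satisfying (19) for all $t$ and all $a\in A$.

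Prices along $F$ can grow at most geometrically. To see this, apply (19) to a fixed block starting in $F_t$ and ending in $\operatorname{ri}\psi(F)$, which exists by Lemma 6.1(iii). Lemma 6.1(iv) then gives a constant $C_0>1$ such that

$$\|P_{t+1}\|_{F_{t+1}}\leq C_0\|P_t\|_{F_t}. \tag{20}$$

The following proposition is the main step of the paper.

**Proposition 6.1.** *Suppose that $\beta$ is not critical, and let $F$ be a face with $\beta\alpha(F)<1$. There exists $C_F$ with the following property. For every reward sequence and every price system $P$ along $F$, there is a global price system $Q$ for the same rewards such that*

$$Q_0=P_0\text{ on }F,\qquad\sup_t\|Q_t\|_X\leq C_F(1+\|P_0\|_F). \tag{21}$$

Call a recurrent face $H$ *regular* if there exists $C$ such that, for every reward sequence and every price system $P$ along $H$, there is a price system $R$ along $H$ for the same rewards with

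$$R_0=P_0,\qquad\sup_t\|R_t\|_H\leq C(1+\|P_0\|_H). \tag{22}$$

We prove the proposition through three lemmas.

**Lemma 6.3.** *Let $F$ be a face. If $\Phi=\psi(F)$ is regular and $\delta\rho(\Phi)<1$, then the conclusion of Proposition 6.1 holds for $F$.*

*Proof.* Let $\eta=1+\|P_0\|_F$. By (20), $\|P_1\|_\Phi\leq C_0\eta$. Apply the regularity of $\Phi$ from date $1$ onward. This gives a price system $R$ along $F$ with $R_0=P_0$ and $\|R_t\|_{F_t}\leq C\eta$ for all $t$. Extend each $R_t$ to $\mathbb R^N$ by Lemma 6.1(iv).

Let $a\in A$. By Lemma 6.1(ii), there is a block $\tilde a$ with $\tilde a^-\in F_t$ and $|a-\tilde a|\leq Cd(a^-,F_t)$. Now $R$ satisfies (19) at $\tilde a$, and $g_t$, $R_t$, and $R_{t+1}$ are $C\eta$-Lipschitz. Hence for some constant $C_1$,

$$R_t(a^-)\geq g_t(a)+\delta R_{t+1}(a^+)-C_1\eta\,d(a^-,F_t). \tag{23}$$

Let $\pi$ be given by Lemma 6.2(ii). By Lemma 6.1(i) and (ii), there exists $C_2$ such that

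$$\forall a\in A,\qquad C_2\ell_F(a^-)\geq C_1[d(a^-,F)+\delta\pi(a^+)]. \tag{24}$$

Define $Q_0=R_0+C_2\eta\ell_F$, and $Q_t=R_t+C_1\eta\pi$ for $t\geq1$. Then (21) holds. By (18), (23), and (24), $Q$ satisfies (19) for all $a\in A$. Finally, $Q$ is bounded and $g_t\geq0$, so iterating (19) along any chain shows that $Q_t\geq0$ on $X$. □

The next lemma concerns limits of rescaled prices. Its index $k$ runs backward in time.

**Lemma 6.4.** *Suppose that $\beta$ is not critical. Let $H$ be a recurrent face with $\delta\rho(H)<1$. Let $p_k:H\to\mathbb R_+$, $k\geq0$, be uniformly bounded affine functions such that $p_0\neq0$ and*

$$p_{k+1}(a^-)\geq\delta p_k(a^+)\qquad\text{whenever }a\in A,\ a^-\in H. \tag{25}$$

*Let $G_k=\{x\in H:p_k(x)=0\}$. Then for some $k$, either $G_k=\emptyset$, or $\Phi=\psi(G_k)$ satisfies $\Phi\subsetneq H$ and $\delta\rho(\Phi)<1$.*

*Proof.* Suppose that every $G_k$ is nonempty, and hence a face. By (25), a block starting in $G_{k+1}$ ends in $G_k$. Lemma 6.1(iii) gives

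$$\psi(G_{k+1})\subset G_k. \tag{26}$$

Applying $\psi$ and using $\psi^2=\psi$, we obtain $\psi(G_{k+1})\subset\psi(G_k)$. Hence there exist $k_0$ and a recurrent face $\Phi$ such that $\psi(G_k)=\Phi$ for $k\geq k_0$. By (26), $\Phi\subset G_k$ for all $k$. In particular, $\Phi\subset G_0\subsetneq H$.

Suppose that $\delta\rho(\Phi)>1$. Choose $\lambda>1/\delta$ and $a\in A$ with

$$a^-\notin\Phi,\qquad L_\Phi(a^+)\geq\lambda L_\Phi(a^-). \tag{27}$$

Since $J(H)\subset J(\Phi)$, we also have $L_H(a^+)\geq\lambda L_H(a^-)$. As $\lambda>\rho(H)$, this forces $a^-\in H$, and so $a^+\in H$. By (25) and Lemma 6.1(v),

$$p_{k+1}(a^-)\geq\delta p_k(a^+)\geq\delta\lambda\,p_k(a^-)\qquad\text{for all }k.$$

The $p_k$ are uniformly bounded and $\delta\lambda>1$, so $p_{k_0}(a^-)=0$. Thus $a^+\in\psi(G_{k_0})=\Phi$. This gives $L_\Phi(a^+)=0$, contradicting (27).

Therefore $\delta\rho(\Phi)\leq1$. Equality is excluded because $\beta$ is not critical. □

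**Lemma 6.5.** *If $\beta$ is not critical, then every recurrent face $H$ with $\delta\rho(H)<1$ is regular.*

*Proof.* Suppose not, and let $H$ be a counterexample of minimal dimension. For each $n\geq1$, there exist a reward sequence $g^n$ and a price system $P^n$ along $H$ for which no $R$ satisfies (22) with $C=n^2$.

Let $\theta_n=n(1+\|P_0^n\|_H)$, and let $\tau_n$ be the first date with $\|P_{\tau_n}^n\|_H>\theta_n$. Such a date exists, since otherwise we could take $R=P^n$. By (20), $C_0^{\tau_n}>n$, so $\tau_n\to\infty$. Also by (20),

$$\|P_t^n\|_H\leq C_0\theta_n\qquad\text{for }t\leq\tau_n. \tag{28}$$

Passing to a diagonal subsequence, we may assume that for each $k\geq0$,

$$P_{\tau_n-k}^n/\theta_n\to p_k\quad\text{uniformly on }H. \tag{29}$$

We have $\|p_0\|_H\geq1$ and $\|p_k\|_H\leq C_0$, and (25) follows from (19). Fix $k$ as in the conclusion of Lemma 6.4. Put $G=G_k$ and $t_n=\tau_n-k$.

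We claim that for large $n$ there is a global price system $Q^n$ for the rewards $\{g_{t_n+t}^n\}_{t\geq0}$ such that

$$Q_0^n\leq P_{t_n}^n\text{ on }H,\qquad\sup_t\|Q_t^n\|_X=o(\theta_n). \tag{30}$$

If $G=\emptyset$, take $Q_t^n\equiv1/(1-\delta)$. Then (30) follows from (29), since $\min_Hp_k>0$ and $\theta_n\to\infty$.

If $G\neq\emptyset$, then $\psi(G)$ is regular by Lemma 6.4 and the minimality of $H$. From date $t_n$ onward, $P^n$ restricts to a price system along $G$. Lemma 6.3 gives a global price system $Q^n$ with $Q_0^n=P_{t_n}^n$ on $G$ and

$$\sup_t\|Q_t^n\|_X\leq C_G(1+\|P_{t_n}^n\|_G)=o(\theta_n),$$

where the last step uses (29) and $p_k=0$ on $G$. At each vertex of $H$ outside $G$, the ratio $P_{t_n}^n/\theta_n$ has a positive limit, while $Q_0^n/\theta_n\to0$. Hence for large $n$, we have $Q_0^n\leq P_{t_n}^n$ at every vertex of $H$, and therefore on $H$. This proves the claim.

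Now define $R_t=P_t^n$ for $t\leq t_n$, and $R_t=Q_{t-t_n}^n|_H$ for $t>t_n$. The first part of (30) ensures (19) at date $t_n$, so $R$ is a price system along $H$ for $g^n$. By (28) and (30), $\sup_t\|R_t\|_H\leq C_0\theta_n$ for large $n$. Once $n\geq C_0$, this contradicts the choice of $P^n$. □

Proposition 6.1 follows from Lemmas 6.3 and 6.5.

### 6.3 Proofs of Theorems 3.1 and 3.2: (a) Implies (b)

Suppose that $\beta$ is not critical. Fix a sequence $\mathbf y$; we may assume that $E_\beta(\mathbf y)<\infty$.

We first approximate $\mathbf y$ by blocks. Let $(x_s',x_s'')$ be the point of $D$ nearest to $(y_s,y_{s+1})$. Set $b_t(0)=x_{mt}'$. Using (3), choose successively $b_t(k+1)\in\Gamma(b_t(k))$ with

$$|b_t(k+1)-x_{mt+k}''|\leq\Lambda|b_t(k)-x_{mt+k}'|.$$

Let $\sigma_t=\sum_{k=0}^{m-1}\nu(y_{mt+k},y_{mt+k+1})$. Induction on $k$ shows that the blocks $b_t$ satisfy

$$|b_t(k)-y_{mt+k}|\leq C\sigma_t,\qquad0\leq k\leq m. \tag{31}$$

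In particular, $|b_t^+-b_{t+1}^-|\leq C(\sigma_t+\sigma_{t+1})$. Therefore

$$\sum_t\delta^t\sigma_t+\sum_t\delta^t|b_t^+-b_{t+1}^-|\leq CE_\beta(\mathbf y). \tag{32}$$

Let $\Delta=1+\operatorname{diam}A$ and $g_t(a)=1-|a-b_t|/\Delta$. This is a reward sequence, and each $g_t$ is concave. Define

$$V_t(x)=\max\Big\{\sum_{k=0}^\infty\delta^kg_{t+k}(a_k):\{a_k\}\text{ is a chain with }a_0^-=x\Big\}. \tag{33}$$

The maximum exists because the set of chains is compact in the product topology. Each $V_t$ is concave, takes values in $[0,1/(1-\delta)]$, and satisfies

$$\forall a\in A,\qquad V_t(a^-)\geq g_t(a)+\delta V_{t+1}(a^+). \tag{34}$$

The next lemma adapts the construction of [14] to faces.

**Lemma 6.6.** *Let $F$ be a face. Any affine function $P_0\geq V_0$ on $F$ is the first term of a price system along $F$ for $g$.*

*Proof.* Suppose that $P_t\geq V_t$ on $F_t$. In $\operatorname{aff}F_{t+1}\times\mathbb R$, consider the convex sets

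$$S=\{(a^+,s):a\in A,\ a^-\in F_t,\ \delta s\geq P_t(a^-)-g_t(a)\},$$

$$S'=\{(y,s):y\in\operatorname{ri}F_{t+1},\ s<V_{t+1}(y)\}.$$

They are disjoint by (34). The set $S'$ is relatively open, because the concave function $V_{t+1}$ is continuous on $\operatorname{ri}F_{t+1}$. Hence some affine function $(y,s)\mapsto cs-p(y)$ is negative on $S'$ and nonnegative on $S$.

Letting $s\to-\infty$ in $S'$ gives $c\geq0$. By Lemma 6.1(iii), $S$ contains a point whose first component lies in $\operatorname{ri}F_{t+1}$, so $c\neq0$. Normalize $c=1$, and set $P_{t+1}=p$. The inequality on $S$ gives (19). The inequality on $S'$ gives $P_{t+1}\geq V_{t+1}$ on $\operatorname{ri}F_{t+1}$, and hence on $F_{t+1}$ by concavity. In particular $P_{t+1}\ge0$, and the induction continues. □

Now let $F$ be a face with $\beta\alpha(F)<1$, and let $P_0\geq V_0$ be affine on $F$. Lemma 6.6 and Proposition 6.1 give a bounded global price system $Q$ with $Q_0=P_0$ on $F$. By Lemma 6.1(iv), each $Q_t$ is $C\eta$-Lipschitz, where $\eta=1+\|P_0\|_F$. Since $g_t(b_t)=1$,

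$$Q_t(b_t^-)\geq1+\delta Q_{t+1}(b_{t+1}^-)-C\eta|b_t^+-b_{t+1}^-|.$$

Iterating this inequality and using (32), we obtain

$$Q_0(b_0^-)\geq\frac1{1-\delta}-C\eta E_\beta(\mathbf y). \tag{35}$$

On the other hand, let $\mathbf x$ be the feasible path given by a chain attaining $V_0(x_0)$. By (31), (32), and the definition of $g_t$,

$$d_\beta(\mathbf x,\mathbf y)\leq m\Delta\Big[\frac1{1-\delta}-V_0(x_0)\Big]+CE_\beta(\mathbf y). \tag{36}$$

For Theorem 3.1, take $F=X$, recalling that $\alpha(X)=0$. By compactness of the set of chains, some $x_0$ maximizes $V_0$ on $X$. Let $P_0$ be the constant $V_0(x_0)$. Then $\eta\leq C$ and $Q_0(b_0^-)=V_0(x_0)$. Hence (35) and (36) give (9).

For Theorem 3.2, let $F$ be the face with $x_0\in\operatorname{ri}F$. By concavity, there is an affine $P_0\geq V_0$ on $F$ with $P_0(x_0)=V_0(x_0)$. By Lemma 6.1(iv), $\eta$ is bounded independently of $\mathbf y$, uniformly for $x_0$ in a compact subset of $\operatorname{ri}F$. Furthermore,

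$$V_0(x_0)=Q_0(x_0)\geq Q_0(b_0^-)-C\eta\,(|x_0-y_0|+\sigma_0).$$

Together with (35) and (36), this gives (10) and the asserted uniformity. □

### 6.4 Proofs of Theorems 3.1 and 3.2: (b) Implies (a)

We first show that the growth described by (6) can start near any relative interior point of the face.

**Lemma 6.7.** *Let $\Phi\neq X$ be recurrent. There exists $c>0$ with the following property. For any $z\in\operatorname{ri}\Phi$, $\lambda\in(0,\rho(\Phi))$, and $n\geq1$, there is a chain $\{a_t\}$ such that $a_0^-\neq z$ and*

$$\ell_\Phi(a_t^-)\geq c\lambda^t|a_0^--z|,\qquad0\leq t\leq n. \tag{37}$$

*Proof.* Choose $b\in A$ with $b^-\notin\Phi$ and $L_\Phi(b^+)\geq\lambda L_\Phi(b^-)$. Let $\bar b$ be the point of $\Phi$ nearest to $b^-$. By Lemma 6.1(iii), there is a chain whose blocks start at points $z_0=z,z_1,\ldots$ of $\operatorname{ri}\Phi$.

For $t\le n$ and small $s>0$, we construct states $x_t(s)\in X$, joined by blocks, such that

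$$L_\Phi(x_t(s))\geq s\lambda^tL_\Phi(b^-),\qquad x_t(s)\to z_t\text{ as }s\downarrow0. \tag{38}$$

Start with $x_0(s)=z+s(b^--\bar b)$, which belongs to $X$ for small $s$ by (4). Given $x_t(s)$, put $r=s\lambda^t$ and

$$x'=\frac{x_t(s)-rb^-}{1-r}.$$

Then $L_\Phi(x')\geq0$, and $x'\to z_t$ as $s\downarrow0$. Since $\ell_j(z_t)>0$ for $j\notin J(\Phi)$, we have $x'\in X$ for small $s$. By Lemma 6.1(ii), there are blocks $\tilde a$ with $\tilde a^-=x'$ and $\tilde a^+\to z_{t+1}$. The block $a_t=rb+(1-r)\tilde a$ starts at $x_t(s)$, and its endpoint $x_{t+1}(s)$ satisfies (38).

Fix $s$ small enough for these finitely many steps, and continue the chain arbitrarily. Since $|x_0(s)-z|=s\,d(b^-,\Phi)$, (37) follows from (38) and Lemma 6.1(i). □

Consider Theorem 3.2. Suppose that $x_0\in\operatorname{ri}F$ and that $\Phi=\psi(F)$ satisfies $\delta\rho(\Phi)\geq1$. Given $n$, choose $\lambda\in(0,1/\delta)$ with $(\delta\lambda)^n\geq1/2$. Take a block from $x_0$ to some $z\in\operatorname{ri}\Phi$, and take a chain $\{a_t\}$ from Lemma 6.7. Let $\mathbf y$ follow the block before date $m$ and the chain from date $m$ onward.

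Then $E_\beta(\mathbf y)\leq|a_0^--z|$. Every $\mathbf x\in\Pi(x_0)$ lies in $\Phi$ at dates $m,2m,\ldots$. By (37), $d_\beta(\mathbf x,\mathbf y)\geq c'n|a_0^--z|$, where $c'>0$ does not depend on $n$. Thus (10) fails, which completes the proof of Theorem 3.2.

Now consider Theorem 3.1. Suppose that (9) holds and that $\delta\rho(\Phi)=1$ for some recurrent face $\Phi$. Given $n$, choose $\lambda$ as above. By Lemma 6.1(iii), there are $n$ consecutive blocks whose endpoints all lie in $\operatorname{ri}\Phi$. Let $z$ be the last endpoint, and take a chain $\{a_t\}$ from Lemma 6.7. Let $\mathbf y^n$ follow the $n$ blocks before date $mn$ and this chain from date $mn$ onward.

Put $\epsilon_n=\delta^n|a_0^--z|$. Then $E_\beta(\mathbf y^n)\leq\epsilon_n/\beta$. By (9), there exists $\mathbf x^n\in\Pi$ with $d_\beta(\mathbf x^n,\mathbf y^n)\leq C\epsilon_n$. Define

$$\xi_t^n=\delta^{n+t}L_\Phi(x_{m(n+t)}^n)/\epsilon_n,\qquad t\geq-n.$$

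Then $(\xi_t^n,\xi_{t+1}^n/\delta)\in\mathcal K_\Phi$. Let $|\xi|_1$ denote the sum of the coordinates of a nonnegative vector $\xi$. Comparing $\mathbf x^n$ with $\mathbf y^n$ and using (37), we obtain

$$\sum_{t=-n}^{-1}|\xi_t^n|_1\leq C,\qquad\sum_{t=0}^n\max\{c/2-|\xi_t^n|_1,0\}\leq C. \tag{39}$$

By (17) and the first inequality, $\xi_t^n$ is bounded in $n$ for each fixed $t$. Along a subsequence, $\xi_t^n\to\xi_t$ for all $t\in\mathbb Z$. By (39), $\sum_{t<0}|\xi_t|_1<\infty$, and $\xi_T\neq0$ for some $T\geq0$. Setting $\zeta_k=\xi_{T-k}$, we have

$$\zeta_0\neq0,\qquad\sum_{k\geq0}|\zeta_k|_1<\infty,\qquad(\zeta_{k+1},\zeta_k/\delta)\in\mathcal K_\Phi.$$

Choose $M\geq1$ so that every coordinate that is positive in some $\zeta_k$ is positive in $\sum_{k<M}\zeta_k$. Since $\mathcal K_\Phi$ is a closed convex cone, it contains

$$(\zeta,\zeta')=\sum_{k=0}^\infty\min\{k+1,M\}\,(\zeta_{k+1},\zeta_k/\delta).$$

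By the choice of $M$, there exists $\epsilon>0$ such that

$$\delta\zeta'=\zeta+\sum_{k<M}\zeta_k\geq(1+\epsilon)\zeta. \tag{40}$$

We have $\zeta'\neq0$, so $\zeta\neq0$ by (17). Lemma 6.2(i) now gives $\delta\rho(\Phi)\geq1+\epsilon$, a contradiction. This completes the proof of Theorem 3.1. □

### 6.5 Proofs of Theorems 5.1 and 5.2

By (11), for any sequence $\mathbf y$ and any $\mathbf x\in\Pi(x_0)$,

$$\sum_t\beta^t\tilde u(y_t,y_{t+1})\leq v^*(x_0)+K(1+1/\beta)\,d_\beta(\mathbf x,\mathbf y). \tag{41}$$

For Theorem 5.1, let $i_0=K(1+1/\beta)C$, with $C$ from (10). By (41), the payoff of any $\mathbf y$ in (12) is at most $v^*(x_0)-(i-i_0)E_\beta(\mathbf y)$. For $i>i_0$, every infeasible sequence therefore earns strictly less than $v^*(x_0)$. Feasible paths earn their original payoffs. This proves part (i) and the uniformity of $i_0$.

To prove part (ii), let $\mu=\sup|\tilde u|$. The function $B_i^n0$ is the value of the $n$-period penalized problem. Truncating infinite sequences gives $w_i^*\leq B_i^n0+\mu\beta^n/(1-\beta)$. Completing finite sequences as in Section 3 gives

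$$w_i^*\geq B_i^n0-2\mu\beta^{n-1}-\mu\beta^n/(1-\beta).$$

Since $|B_i^nv-B_i^n0|\leq\beta^n\sup|v|$, part (ii) follows from part (i).

For Theorem 5.2, let $y_0=x_0$ and $S=\sum_t\beta^t\nu(y_t,y_{t+1})^2$. We may assume that $S<\infty$. Let $\gamma\in(0,\sqrt\beta)$ be a noncritical discount factor with $\gamma\alpha(x_0)<1$. Apply Theorem 3.2 with $\gamma$ in place of $\beta$. By the Cauchy–Schwarz inequality, there exists $\mathbf x\in\Pi(x_0)$ such that

$$d_\gamma(\mathbf x,\mathbf y)\leq CE_\gamma(\mathbf y)\leq C(1-\gamma^2/\beta)^{-1/2}S^{1/2}. \tag{42}$$

Suppose that $\beta\alpha(x_0)<1$. Since the critical set is finite, we can choose such a $\gamma$ with $\gamma\geq\beta$. Then $d_\beta\leq d_\gamma$, and (41) and (42) yield

$$v_i^*(x_0)-v^*(x_0)\leq\sup_{S\geq0}\{CS^{1/2}-iS\}=\frac{C^2}{4i}.$$

One $\gamma$ serves for all $x_0\in\operatorname{ri}X$, so the constant is uniform on compact subsets of $\operatorname{ri}X$. This proves part (i).

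Suppose that $\beta\alpha(x_0)\geq1$, and fix $s\in(0,\kappa)$. Then $s<1$ and $\alpha(x_0)^{-s}>\beta$. Choose a noncritical $\gamma<1/\alpha(x_0)$ with $\gamma^s>\beta$; note that $\gamma<\beta$. By (11), (42), and the boundedness of $\tilde u$,

$$\tilde u(y_t,y_{t+1})-u(x_t,x_{t+1})\leq C\min\{1,\gamma^{-t}S^{1/2}\}\leq C\gamma^{-st}S^{s/2}.$$

Multiplying by $\beta^t$ and summing, we obtain

$$v_i^*(x_0)-v^*(x_0)\leq\sup_{S\geq0}\{CS^{s/2}-iS\}=O(i^{-s/(2-s)}).$$

Since $s$ can be arbitrarily close to $\kappa$, part (ii) follows. □

### 6.6 Proof of Theorem 5.3

Write $z_t^*=(x_t^*,x_{t+1}^*)$. Let $f_t=u$ in the concave case, and $f_t(z)=\nabla u(z_t^*)\cdot z$ in the differentiable case. The $f_t$ are concave, uniformly bounded, and uniformly Lipschitz on $D$. In both cases $\mathbf x^*$ maximizes $\sum_t\beta^tf_t(x_t,x_{t+1})$ over $\Pi(x_0)$. In the second case, this follows by differentiating the objective in (2) along segments in the convex set $\Pi(x_0)$.

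For any sequence $z_t=(z_t',z_t'')$ in $D$, define its mismatch $e$ by

$$e_0=z_0'-x_0,\qquad e_{t+1}=z_{t+1}'-z_t''.$$

Let $Y$ be the Banach space of sequences in $\mathbb R^N$ with finite norm $\|e\|=\sum_t\beta^t|e_t|$. Since $\nu(z_t',z_{t+1}')\leq|e_{t+1}|$, applying (10) to $\{z_t'\}$ gives $\mathbf x\in\Pi(x_0)$ with $\sum_t\beta^t|z_t-(x_t,x_{t+1})|\leq C\|e\|$. Hence for some constant $C_3$,

$$\sum_t\beta^t[f_t(z_t)-f_t(z_t^*)]\leq C_3\|e\|. \tag{43}$$

Consider the set of $(e,s)\in Y\times\mathbb R$ such that $s$ is at most the left-hand side of (43) for some sequence in $D$ with mismatch $e$. This set is convex. By (43), it is disjoint from the open convex cone $\{(e,s):s>C_3\|e\|\}$, which contains $(0,1)$.

Separating the two sets gives a linear functional on $Y$ of norm at most $C_3$ that dominates the left-hand side of (43). That is, there exists $\{q_t\}$ with $\sup_t|q_t|\leq C_3$ such that for every sequence $\{z_t\}$ in $D$,

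$$\sum_t\beta^t[f_t(z_t)-f_t(z_t^*)]\leq\sum_t\beta^tq_t\cdot e_t. \tag{44}$$

Fix $t$ and $(x,y)\in D$. Take $z_t=(x,y)$, and $z_k=z_k^*$ for $k\neq t$. Then $e_t=x-x_t^*$ and $e_{t+1}=x_{t+1}^*-y$, and all other mismatches vanish. Thus (44) becomes

$$f_t(x,y)+\beta q_{t+1}\cdot y-q_t\cdot x\leq f_t(z_t^*)+\beta q_{t+1}\cdot x_{t+1}^*-q_t\cdot x_t^*,$$

which is the desired conclusion. □

## References

[1] Stokey, N., Lucas, R.E., Jr.: Recursive Methods in Economic Dynamics, Harvard University Press, Cambridge, MA (1989)

[2] Bertsekas, D.P.: Constrained Optimization and Lagrange Multiplier Methods, Athena Scientific, Belmont (1996)

[3] Kamihigashi, T., Yao, M.: Infinite-horizon deterministic dynamic programming in discrete time: a monotone convergence principle and a penalty method. Discussion Paper DP2016-05, RIEB, Kobe University (2016)

[4] Hoffman, A.J.: On approximate solutions of systems of linear inequalities. Journal of Research of the National Bureau of Standards 49, 263–265 (1952)

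[5] Robinson, S.M.: An application of error bounds for convex programming in a linear space. SIAM Journal on Control 13, 271–273 (1975)

[6] Clarke, F.H.: Optimization and Nonsmooth Analysis, Wiley, New York (1983)

[7] Burke, J.V.: An exact penalization viewpoint of constrained optimization. SIAM Journal on Control and Optimization 29, 968–998 (1991)

[8] von Neumann, J.: A model of general economic equilibrium. Review of Economic Studies 13, 1–9 (1945)

[9] Gale, D.: The closed linear model of production. In: Kuhn, H.W., Tucker, A.W. (eds.) Linear Inequalities and Related Systems, pp. 285–303, Princeton University Press, Princeton (1956)

[10] Kerrigan, E.C., Maciejowski, J.M.: Soft constraints and exact penalty functions in model predictive control. In: Proceedings of the UKACC International Conference on Control, Cambridge (2000)

[11] Dolgopolik, M.V.: Exact penalty functions for optimal control problems II: exact penalisation of terminal and pointwise state constraints. arXiv:1909.09886 (2019)

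[12] Zhang, S., Sun, X.A.: Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. arXiv:1912.13278 (2019)

[13] Shin, S., Zavala, V.M.: Controllability and observability imply exponential decay of sensitivity in dynamic optimization. arXiv:2101.06350 (2021)

[14] Weitzman, M.L.: Duality theory for infinite horizon convex models. Management Science 19, 783–789 (1973)

[15] McKenzie, L.W.: Optimal economic growth, turnpike theorems and comparative dynamics. In: Arrow, K.J., Intriligator, M.D. (eds.) Handbook of Mathematical Economics, vol. III, pp. 1281–1355, North-Holland, Amsterdam (1986)

[16] Mitra, T.: Duality theory in infinite horizon optimization models. In: Dana, R.-A., Le Van, C., Mitra, T., Nishimura, K. (eds.) Handbook on Optimal Growth 1, Chapter 3, Springer, Berlin (2006)

[17] Pilyugin, S.Yu.: Shadowing in Dynamical Systems, Lecture Notes in Mathematics 1706, Springer, Berlin (1999)

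[18] Borwein, J.M., Wolkowicz, H.: Regularizing the abstract convex program. Journal of Mathematical Analysis and Applications 83, 495–530 (1981)

[19] Walkup, D.W., Wets, R.J.-B.: A Lipschitzian characterization of convex polyhedra. Proceedings of the American Mathematical Society 23, 167–173 (1969)

[20] Rockafellar, R.T.: Convex Analysis, Princeton University Press, Princeton (1970)
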